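# Exponentially Narrow Relaxation Ranges for the Generalized Asynchronous Multisplitting Method on Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai's generalized asynchronous multisplitting iteration allows the relaxation term to be delayed independently of the argument of the operator. We study this delay in isolation. The system is symmetric positive definite, the splitting is the point Jacobi splitting, one component is updated at a time from current data, and only the relaxation term is delayed, with no prescribed bound. Without this delay, every relaxation parameter $0<\omega<2$ gives convergence. With it, we prove convergence for $|1-\omega|<\frac14(\lambda_{\min}(\hat A)\det\hat A/n)^{1/2}$, where $\hat A$ is the $n\times n$ coefficient matrix scaled to unit diagonal. Examples show that the exponent $1/2$ of the determinant is optimal, even for condition numbers arbitrarily close to one. When the Jacobi matrix has spectral radius at most a fixed $\beta<1$, the worst-case range of $\omega$ has width $(1-\beta^2)^{\Theta(n)}$, and the coefficient of $n$ tends to $1/4$ both as $\beta\to0$ and as $\beta\to1$. For the discrete beam equation the width lies between $(\sqrt6)^{-n}$ and $(1+\sqrt2)^{-n}$, up to polynomial factors.

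*Key words:* Asynchronous multisplitting iteration, Positive definite system, Delayed relaxation, Convergence range, Counterexample.

## 1. Introduction

Asynchronous versions of the multisplitting method of O'Leary and White [17] were introduced by Bru, Elsner and Neumann [7], and were extended by Bai, Wang and Evans [5] and by Su [20]. Bai [4] combined these models in the generalized asynchronous multisplitting iterative method (GAMI-method). Its new ingredient is a second family of delays: the relaxation term and the operator may use different earlier iterates. Bai proved convergence when the operators contract by a factor $\beta$ in a weighted maximum norm and the sum $E$ of the weighting matrices satisfies $E<2I/(1+\beta)$. He also observed that $E\ne I$ amounts to a relaxation, and concluded that it makes no theoretical difference whether $E=I$ [4, Remark 4.1].

It is natural to ask how much of this remains true without the maximum norm, above all for symmetric positive definite systems. If the argument of the operator is delayed arbitrarily, the theorem of Chazan and Miranker [9] shows that a maximum norm hypothesis is necessary; see also [12]. The later results in [3, 8] avoid it by randomizing the updates and bounding the delays. The analysis of the asynchronous second order Richardson method in [10], which also involves an earlier iterate, retains a condition of Chazan–Miranker type. These results leave open the case peculiar to the GAMI-method, in which the operator uses current data and only the relaxation term is old. Here one might expect a wide range of convergence, since the undelayed method is SOR with free steering, which converges for all $0<\omega<2$ [11, 18].

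In this paper we show that the range can be exponentially narrow in the dimension, however close the condition number is to one. We prove a convergence condition involving the square root of a determinant, and construct examples showing that this exponent is optimal. The phenomenon also occurs for a standard sparse matrix. For the discrete beam equation with 60 unknowns, every $\omega\in(0,2)$ with $|1-\omega|\ge2\times10^{-19}$ gives divergence under some periodic schedule. The delays in such schedules are necessarily very long (Remark 4.2).

The closest earlier results on the convergence side concern products of projections. Projections onto finitely many affine subspaces, taken in any order, generate bounded sequences [1, 16, 6], and related bounds for linear inequalities are given in [2]. Güntürk and Thao [13] showed that, for finitely many linear subspaces of a Euclidean space, such sequences have finite length. Theorems of this kind yield some interval of convergence around $\omega=1$. To find its size we need the explicit bound of Lemma 3.1, which appears to be new. For a single cyclic sweep, the role of the determinant is known from Meany's inequality [15].

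## 2. Description of the Method and the Problem

Let $E_1,\dots,E_\alpha$ be nonnegative diagonal matrices whose sum $E=\mathrm{diag}(\omega_1,\dots,\omega_n)$ is nonsingular. In the form given in [4, Remark 4.1], the GAMI-method is

$$x^{p+1}=\sum_{i\in J(p)}E^{-1}E_i\Big[E\,T_{p,i}\big(x^{s^{(i)}(p)}\big)+(I-E)\,x^{t^{(i)}(p)}\Big]+\sum_{i\notin J(p)}E^{-1}E_i\,x^p. \tag{2.1}$$

The $j$-th components of $x^{s^{(i)}(p)}$ and $x^{t^{(i)}(p)}$ are taken from the iterates numbered $s^{(i)}_j(p)$ and $t^{(i)}_j(p)$. A schedule is *admissible* if these numbers lie in $\{0,\dots,p\}$ and tend to infinity with $p$, and every $i$ belongs to infinitely many of the sets $J(p)$.

Let $A$ be symmetric positive definite with diagonal part $D$, and put

$$H=I-D^{-1}A,\qquad \hat A=D^{-1/2}AD^{-1/2},\qquad \|x\|_A=(x^TAx)^{1/2}.$$

To solve $Ax=f$ we take $T_{p,i}(x)=Hx+D^{-1}f$. We may assume $f=0$, so that the iterates are the errors. The substitution $x\mapsto D^{1/2}x$ turns the method for $A$ into the method for $\hat A$.

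An admissible schedule is *conflict-free* if

(a) $s^{(i)}_j(p)=p$ for all $i,j,p$;

(b) $a_{jk}=0$ whenever $j\ne k$ and, for some $p$, the $j$-th and $k$-th diagonal entries of $\sum_{i\in J(p)}E_i$ are both nonzero.

Our convergence theorem holds for all weighting matrices and all conflict-free schedules. The examples use only the simplest case, in which $\alpha=n$, $E_i=\omega e_ie_i^T$ and $J(p)=\{j(p)\}$, where $e_i$ is the $i$-th unit vector. Then (2.1) changes one component at a time:

$$x_j^{p+1}=\omega\,(Hx^p)_j+(1-\omega)\,x_j^{t(p)},\qquad j=j(p). \tag{2.2}$$

For $t(p)=p$ this is an ordinary SOR update.

We call $\omega\in(0,2)$ *safe* for $A$ if (2.2) converges to zero for every $x^0$ and every admissible schedule. We call it *unstable* if some periodic admissible schedule with bounded delays makes $\{x^p\}$ unbounded for all $x^0$ outside a proper subspace. The quantities to be estimated are

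$$\delta(A)=\sup\{|1-\omega| : \omega\text{ is safe for }A\},\qquad \delta(n,\beta)=\inf_{\rho(H)\le\beta}\delta(A).$$

Here $0<\beta<1$, $\rho$ is the spectral radius, and the infimum is over symmetric positive definite matrices of order $n$. When $\rho(H)\le\beta$, the condition number of $\hat A$ is at most $(1+\beta)/(1-\beta)$.

## 3. Preliminary Lemmas

A *step* in component $j$ with *input* $\xi$ replaces $x_j$ by $(Hx)_j+\xi$ and leaves the other components unchanged. It is *exact* if $\xi=0$. If a step takes $x$ to $x'$, the corresponding *damped step* with factor $w\in[0,1]$ takes $x$ to $(1-w)x+wx'$.

**Lemma 3.1.** *Let $A$ have unit diagonal, and put $R=2(n/\det A)^{1/2}$.*

(i) *If $x$ is obtained from $0$ by finitely many damped steps with inputs $|\xi|\le\eta$, then $\|x\|_A\le R\eta$.*

(ii) *A sequence generated by damped exact steps tends to zero, provided every component is used infinitely often and the damping factors are bounded away from zero.*

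*Proof.* (i) We may take $\eta=1$. All inner products, norms and projections in this proof refer to $\langle x,y\rangle=x^TAy$. For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ be the orthogonal projector onto $\mathrm{span}\{e_j:j\in S\}$. Let $\Delta_S$ be the corresponding principal minor of $A$, with $\Delta_\emptyset=1$. For $j\notin S$ and $S'=S\cup\{j\}$, the formula for Gram determinants gives

$$\sigma^2:=\|e_j-\Pi_Se_j\|^2=\Delta_{S'}/\Delta_S,\qquad c:=\|\Pi_Se_j\|=\sqrt{1-\sigma^2}.$$

In particular $\det A\le\Delta_S\le1$. Define

$$R_S=\frac{\sqrt{|S|}\,\big(1+\sqrt{1-\Delta_S}\big)}{\sqrt{\Delta_S}},\qquad \Psi(x)=\max_S\big\{\|x-\Pi_Sx\|^2+R_S^2\big\}.$$

We first verify that

$$R_{S'}^2-R_S^2\ge(1+cR_S)^2/\sigma^2. \tag{3.1}$$

Put $k=|S|$, $r=R_S\sqrt{\Delta_S}$, $r'=R_{S'}\sqrt{\Delta_{S'}}$ and $h=\sqrt{\Delta_S-\Delta_{S'}}$. After multiplication by $\Delta_{S'}$, inequality (3.1) becomes $r'^2\ge r^2+2hr+\Delta_S$. By the Cauchy–Schwarz inequality,

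$$\sqrt{k(1-\Delta_S)}+h\le\sqrt{(k+1)(1-\Delta_{S'})},$$

so $r'\ge(r+h)+(\sqrt{k+1}-\sqrt k)$. Since $r+h\ge\sqrt k$, squaring gives $r'^2\ge(r+h)^2+1$, which proves (3.1).

Now let an undamped step in component $j$ take $x$ to $x'$. Then $|\langle x',e_j\rangle|=|\xi|\le1$. We claim that the maximum defining $\Psi(x')$ is attained at a set containing $j$. Let $S$ be a maximizing set with $j\notin S$. Comparison with the empty set shows that $\|\Pi_Sx'\|\le R_S$. Hence

$$\|\Pi_{S'}x'\|^2-\|\Pi_Sx'\|^2=\frac{\langle x',e_j-\Pi_Se_j\rangle^2}{\sigma^2}\le\frac{(1+cR_S)^2}{\sigma^2}\le R_{S'}^2-R_S^2 .$$

Thus $S'$ is also maximizing, and the claim follows.

For a set $S$ containing $j$ we have $x'-\Pi_Sx'=x-\Pi_Sx$. Therefore $\Psi(x')\le\Psi(x)$. As $\Psi$ is convex, damped steps do not increase it either. Every vector reached from $0$ thus satisfies $\|x\|^2\le\Psi(x)\le\Psi(0)\le R^2$.

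(ii) This is known [11], and it also follows from (i). Write $x^k=M_kx^{k-1}$, where $M_k=I-w_k\Pi_{\{j_k\}}$ is self-adjoint. Let $\xi_k$ be the sign of $\langle x^{k-1},e_{j_k}\rangle$. Then

$$\sum_{k=1}^m\|x^k-x^{k-1}\|=\sum_{k=1}^mw_k|(Ax^{k-1})_{j_k}|=\Big\langle x^0,\ \sum_{k=1}^mw_k\xi_kM_1\cdots M_{k-1}e_{j_k}\Big\rangle .$$

The second vector on the right is obtained from $0$ by damped steps in the components $j_m,\dots,j_1$ with inputs $\xi_m,\dots,\xi_1$. The sums are therefore at most $R\|x^0\|$. Hence $\{x^k\}$ converges, and its limit satisfies $Ax=0$. ∎

To bound the effect of the inputs from below, write $A=U^T\Lambda U$, where $U=(u_{ik})$ is unit upper triangular and $\Lambda=\mathrm{diag}(d_1,\dots,d_n)$. Define

$$\mu_1=1,\qquad d_k\mu_k=\sum_{i<k}|u_{ik}|\,d_i\mu_i\quad(k\ge2),\qquad \mu(A)=\max_k\mu_k. \tag{3.2}$$

This is forward substitution with the comparison matrix of $U^T$, a device familiar from rounding error analysis [14, Chapter 8]. Passing from $A$ to $\hat A$ multiplies $\mu_k$ by $(a_{kk}/a_{11})^{1/2}$.

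**Lemma 3.2.** *Assume that all $\mu_k$ are positive, and for $\eta>0$ let*

$$\mathcal B_\eta=\{x : |(Ux)_k|<\eta\mu_k,\ k=1,\dots,n\}.$$

*Any point of $\mathcal B_\eta$ can be taken to any other, without leaving $\mathcal B_\eta$, by finitely many steps. Each of these steps is either exact or a step in component $1$ with $|\xi|<\eta$.*

*Proof.* Use the coordinates $z=Ux$, in which $(Ax)_k=\sum_{i\le k}u_{ik}d_iz_i$. We prove by induction on $k$ that the assertion holds, using only the components $1,\dots,k$, for any two points with the same $z_{k+1},\dots,z_n$. Since $z_1=x_1-(Hx)_1$, a step in component $1$ sets $z_1=\xi$ and changes no other $z_i$. This settles $k=1$.

For $k>1$, divide the required change of $z_k$ into equal increments $h$. Before each increment, put

$$\tau=\frac{z_k+a_{kk}h/d_k}{\eta\mu_k}.$$

The value $z_k$ stays between its initial and final values. Hence there is $\tau_0<1$ such that $|\tau|\le\tau_0$ throughout, for all sufficiently small $|h|$. By the induction hypothesis we can arrange that $z_i=-\tau\eta\mu_i\,\mathrm{sgn}(u_{ik})$ for all $i<k$. Then (3.2) gives

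$$(Ax)_k=d_kz_k-\tau\eta\,d_k\mu_k=-a_{kk}h.$$

An exact step in component $k$ therefore adds $h$ to $x_k$. It adds $h$ to $z_k$ and $u_{ik}h$ to each $z_i$ with $i<k$. For small $|h|$ we have $\tau_0\eta\mu_i+|u_{ik}h|<\eta\mu_i$, so the point remains in $\mathcal B_\eta$. After the last increment, one more use of the induction hypothesis gives $z_1,\dots,z_{k-1}$ their required values. ∎

We next show that old iterates can supply the inputs. For $\omega\ne1$, say that *$j$ drives $k$* if some finite sequence of steps leads from $0$ to a vector with $|x_k|>2$, where every step that is not exact is taken in component $j$ and satisfies

$$|(Hx)_j|+\frac{|\xi|}{|1-\omega|}\le1. \tag{3.3}$$

**Lemma 3.3.** *Let $0<\omega<2$ and $\omega\ne1$. If $j$ drives $k$ and $k$ drives $j$, where $j=k$ is allowed, then $\omega$ is unstable.*

*Proof.* Take a sequence of steps by which $j$ drives $k$. By (3.3), its $l$-th inexact step can be written as

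$$x_j\leftarrow\omega(Hx)_j+(1-\omega)y_l,\qquad |y_l|\le1.$$

Regard the $y_l$ as free variables. The $k$-th component of the final vector is a linear form $\sum_lc_ly_l$, and $\sum_l|c_l|>2$. Hence there is a choice of $y_l\in\{0,1\}$ for which the final vector $v$ satisfies $|v_k|>1$.

For a positive integer $\nu$, construct a segment of a schedule for (2.2), starting at time $p_0$. First perform $\nu$ cyclic SOR sweeps, ending at time $p_1$. Then follow the given sequence of steps. Replace each exact step by $\nu$ SOR updates of the same component. In the $l$-th inexact step, use $t(p)=p_0$ if $y_l=1$ and $t(p)=p_1$ if $y_l=0$.

The segment acts linearly on $x^{p_0}$. As $\nu\to\infty$, we have $x^{p_1}\to0$ by the Ostrowski–Reich theorem [18]. Each group of $\nu$ updates tends to an exact step, because $H$ has zero diagonal and $|1-\omega|<1$. Thus the matrix of the segment tends to $ve_j^T$.

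In the same way we obtain a segment whose matrix tends to $v'e_k^T$ with $|v'_j|>1$. The product of the two limits has the eigenvalue $v_kv'_j$. For large $\nu$, the product of the two segment matrices therefore has spectral radius greater than one.

Repeating the two segments gives a periodic admissible schedule with bounded delays. The initial vectors with bounded orbits form a subspace, and this subspace is proper. ∎

**Lemma 3.4.** *Let $0\le\beta'<\beta<1$. Let $B$ be symmetric of order $n-2$, with unit diagonal and $\|I-B\|_2\le\beta'$. Then there is a symmetric positive definite $A$ of order $n$, with $\rho(H)\le\beta$, for which every $\omega\in(0,2)$ satisfying*

$$|1-\omega|\ge\frac{2^{13}}{(\beta-\beta')^4\,\mu(B)} \tag{3.4}$$

*is unstable.*

*Proof.* Put $c=(\beta-\beta')/2$, $\varepsilon=c^2/16$, $w=(2^{-1},\dots,2^{-(n-2)})^T$ and

$$A'=\begin{pmatrix}1&\varepsilon w^T\\ \varepsilon w&B+\varepsilon^2ww^T\end{pmatrix}.$$

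Eliminating the first unknown leaves $B$. Hence (3.2) shows that all $\mu_k(A')$ are positive and that $\mu_{k+1}(A')\ge\frac\varepsilon2\mu_k(B)$. Form $\mathcal B_\eta$ and $z=Ux$ for $A'$, and let

$$X=\sup\{|x_k| : x\in\mathcal B_1,\ 2\le k\le n-1\}.$$

If $z$ is a multiple of $e_k$, then $x_k=z_k$. Therefore $X\ge\varepsilon\mu(B)/2$. Choose $k\ge2$ and $\bar x\in\mathcal B_1$ with $\bar x_k\ge X/2$. As $x_k$ does not depend on $z_1$, we may assume $(U\bar x)_1=0$.

Border $A'$ symmetrically to a matrix $A$ by setting $a_{nn}=1$ and $a_{1n}=a_{kn}=-c$, the other new entries being zero. Then $D\ge I$, so

$$\rho(H)\le\|A-D\|_2\le\beta'+\varepsilon+\varepsilon^2+\sqrt2\,c\le\beta .$$

In particular, $A$ is positive definite.

As long as $x_n=0$, steps in the first $n-1$ components are the same for $A$ and $A'$. Put $\eta=1/(2\varepsilon X)$, and use Lemma 3.2 to go from $0$ to $\eta\bar x$. Along the way, $|(Hx)_1|\le\varepsilon\eta X=\frac12$. The right-hand side of (3.4) equals $2/(\varepsilon^2\mu(B))$, which is at least $2\eta$. Hence (3.3) holds.

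At the end point, $|x_1|=|(Hx)_1|\le\frac12$ and $x_k\ge1/(4\varepsilon)$. Now take exact steps in component $n$ and then in component $1$. The first component becomes

$$x_1+c^2(x_1+x_k)\ge-1+\frac{c^2}{4\varepsilon}=3.$$

Thus $1$ drives $1$, and Lemma 3.3 applies. ∎

## 4. Convergence Theory and Its Limits

**Theorem 4.1.** *Let $A$ be symmetric positive definite, let all $T_{p,i}$ be the Jacobi operator, and assume that*

$$\max_j|1-\omega_j|<\frac14\left(\frac{\lambda_{\min}(\hat A)\det\hat A}{n}\right)^{1/2}. \tag{4.1}$$

*Then the GAMI-method converges to the solution for every initial vector and every conflict-free schedule.*

*Proof.* We may assume $A=\hat A$. Write $\lambda=\lambda_{\min}(A)$, let $\theta$ be the left-hand side of (4.1), and let $\tau(p)=\min_{i,j}t_j^{(i)}(p)$.

The components updated at time $p$ are pairwise uncoupled, so (2.1) is a succession of damped steps. For component $j$, the damping factor is $\sum_{i\in J(p)}[E^{-1}E_i]_{jj}$. It lies in a finite subset of $(0,1]$. The input is

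$$\xi=(1-\omega_j)\big(y-(Hx^p)_j\big),$$

where $y$ is a convex combination of values $x_j^q$ with $\tau(p)\le q\le p$. Every vector satisfies $|x_j|\le\lambda^{-1/2}\|x\|_A$. Since an exact step does not increase $\|x\|_A$, also $|(Hx)_j|\le\lambda^{-1/2}\|x\|_A$. Consequently

$$|\xi|\le2\theta\lambda^{-1/2}\max_{\tau(p)\le q\le p}\|x^q\|_A .$$

Fix $p_0$, and put $q_0=\min_{p\ge p_0}\tau(p)$. Let $\tilde x^p$ be generated from $x^{p_0}$ by the same damped steps with zero inputs. Then $x^p-\tilde x^p$ is generated from $0$ with the actual inputs. Lemma 3.1(i) gives, for $p\ge p_0$,

$$\|x^{p+1}\|_A\le\|\tilde x^{p+1}\|_A+\kappa\max_{q_0\le q\le p}\|x^q\|_A,\qquad \kappa=2\theta R\lambda^{-1/2}<1. \tag{4.2}$$

With $p_0=0$, induction shows that $\|x^p\|_A\le\|x^0\|_A/(1-\kappa)$. For any $p_0$, Lemma 3.1(ii) gives $\tilde x^p\to0$. Letting first $p$ and then $p_0$ tend to infinity in (4.2), we obtain $\limsup\|x^p\|_A\le\kappa\limsup\|x^p\|_A$. Hence $x^p\to0$. ∎

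The next theorem shows that the exponential rate in (4.1) is nearly attained by the discrete beam equation. Let $P_1=1$, $P_2=2$, $P_{k+1}=2P_k+P_{k-1}$ be the Pell numbers, so that $P_n\sim(1+\sqrt2)^n/(2\sqrt2)$.

**Theorem 4.2.** *Let $A$ be the pentadiagonal Toeplitz matrix of order $n\ge23$ with stencil $(1,-4,6,-4,1)$, and let $0<\omega<2$.*

(i) *If $|1-\omega|\le6^{-n/2}/(9\sqrt n)$, then $\omega$ is safe.*

(ii) *If $|1-\omega|\ge(n+2)(n+3)/P_n$, then $\omega$ is unstable.*

*Proof.* Put $g_k=k(k+1)$. Multiplying out shows that $A=U^T\Lambda U$ with

$$d_k=\frac{g_{k+2}}{g_k},\qquad u_{k,k+1}=-\frac{2g_k}{g_{k+1}},\qquad u_{k,k+2}=\frac{g_k}{g_{k+2}},$$

and no other nonzero entries above the diagonal of $U$.

(i) We have $\det A=g_{n+1}g_{n+2}/12\ge(n+1)^4/12$. Moreover, $A=C^2+e_1e_1^T+e_ne_n^T$, where $C=\mathrm{tridiag}(-1,2,-1)$ has smallest eigenvalue at least $4/(n+1)^2$. Since $\hat A=A/6$, it follows that $\lambda_{\min}(\hat A)\det\hat A\ge\frac29\,6^{-n}$. Now apply Theorem 4.1.

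(ii) By (3.2), the numbers $g_{k+2}\mu_k$ obey the Pell recurrence, and

$$\mu_k=\frac{12P_k}{(k+2)(k+3)}.$$

Also $U=G(I-S)^2G^{-1}$, where $G=\mathrm{diag}(g_k)$ and $S$ is the upper shift matrix. Hence $(U^{-1})_{1k}=2/(k+1)$. On $\mathcal B_\eta$ we therefore have

$$|(Hx)_1|=|x_1-(Ux)_1|\le\eta\sum_{k=2}^nb_k,\qquad b_k=\frac{2\mu_k}{k+1}.$$

Here $b_2=4/5$, $b_3=1$ and $b_4=48/35$. For $k\ge4$,

$$\frac{b_{k+1}}{b_k}=\frac{P_{k+1}}{P_k}\cdot\frac{k+1}{k+4}\ge\frac{12}5\cdot\frac58=\frac32 .$$

By induction, $\sum_{k=2}^nb_k\le3b_n$ for $n\ge4$.

Take $\eta=3/\mu_n$. Then $|(Hx)_1|\le18/(n+1)\le\frac34$ on $\mathcal B_\eta$, and the hypothesis says that $\eta\le|1-\omega|/4$. So (3.3) holds for the steps of Lemma 3.2. These steps can reach the point with $Ux=\frac52e_n$, at which $x_n=\frac52$. Thus $1$ drives $n$.

Reversing the order of the unknowns leaves $A$ unchanged, so $n$ also drives $1$. Lemma 3.3 completes the proof. ∎

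The beam matrix is ill-conditioned, but good conditioning does not restore a wide range. Define

$$\gamma(\beta)=\liminf_{n\to\infty}\frac{\ln\delta(n,\beta)}{n\ln(1-\beta^2)}.$$

**Theorem 4.3.** *The following statements hold for $0<\beta<1$.*

(i) *For every $n$, $\ \delta(n,\beta)\ge\frac14\big((1-\beta)/n\big)^{1/2}(1-\beta^2)^{n/4}$. In particular, $\gamma(\beta)\le\frac14$.*

(ii) *$\gamma(\beta)\ge\dfrac14\Big(1-\dfrac{\ln\beta^2}{\ln(1-\beta^2)}\Big)$. In particular, $\gamma(\beta)\to\frac14$ as $\beta\to1$.*

(iii) *$\gamma(\beta)\to\frac14$ as $\beta\to0$.*

(iv) *$\inf_{0<\beta<1}\gamma(\beta)>0$.*

*Proof.* (i) The eigenvalues of $H$ lie in $[-\beta,\beta]$ and have sum zero. On this interval, the concave function $\ln(1-\lambda)$ lies above its chord. Summing over the eigenvalues gives

$$\det\hat A\ge(1-\beta^2)^{n/2}. \tag{4.3}$$

As $\lambda_{\min}(\hat A)\ge1-\beta$, the assertion follows from Theorem 4.1.

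For the other parts, put

$$r(\beta)=-\gamma(\beta)\ln(1-\beta^2)=\liminf_{n\to\infty}\frac{-\ln\delta(n,\beta)}n .$$

Fix $\beta'<\beta$, $Z>0$ and a block size $k$. Suppose that for each large $M$ there is a matrix $B$ of order $Mk$, as in Lemma 3.4, with $\mu(B)\ge CZ^M$, where $C>0$ is independent of $M$. Appending an identity block does not change $\mu(B)$, so Lemma 3.4 applies in all large orders and gives

$$r(\beta)\ge(\ln Z)/k. \tag{4.4}$$

(ii) Fix $0<b<\beta$, and put $\tau=1-b^2$, $g=b\sqrt\tau$ and $f_\pm=(1,\pm1)^T/\sqrt2$. Let $B$ be the symmetric block tridiagonal matrix of order $2M$ with diagonal and superdiagonal blocks

$$C_1=\begin{pmatrix}1&b^2\\b^2&1\end{pmatrix},\qquad F=gf_-f_+^T=\frac g2\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

On the span of $f_-$ in one block and $f_+$ in the next, $B-I$ acts as

$$\begin{pmatrix}-b^2&g\\g&b^2\end{pmatrix},$$

which has eigenvalues $\pm b$. The two remaining eigenvalues of $B-I$ are $\pm b^2$. Hence $\|I-B\|_2\le b$.

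The block pivots satisfy $C_{l+1}=C_1-F^TC_l^{-1}F$. Inductively $C_lf_-=\tau f_-$, so $C_l=C_1-b^2f_+f_+^T$ for $l\ge2$. Thus $C_l$ has equal diagonal entries $a_l$ and off-diagonal entries $c_l>0$, with $a_l-c_l=\tau$. In the columns $2l-1,\dots,2l+2$, the rows $2l-1$ and $2l$ of $\Lambda U$ are

$$\Big(a_l,\ c_l,\ \frac g2,\ \frac g2\Big),\qquad \frac{a_l+c_l}{a_l}\Big(0,\ \tau,\ -\frac g2,\ -\frac g2\Big),$$

with the last two columns absent for $l=M$. Set

$$\varphi_l=\frac g2\Big(\mu_{2l-1}+\frac{a_l+c_l}{a_l}\mu_{2l}\Big),$$

so that $\varphi_1>0$. For $l\ge2$, (3.2) gives

$$\mu_{2l-1}=\frac{\varphi_{l-1}}{a_l},\qquad \mu_{2l}=\frac{\varphi_{l-1}}\tau,\qquad \varphi_l=\frac g\tau\,\varphi_{l-1}.$$

Hence (4.4) holds with $k=2$ and $Z=b/\sqrt{1-b^2}$. Letting $b\to\beta$ proves (ii).

(iii) We construct a strictly upper triangular matrix $N$ with $\|N+N^T\|_2\le1$, whose entries decrease geometrically in modulus across a band. Hadamard matrices are the usual means of obtaining many entries of equal modulus with a small norm. We connect them by a matching, in a way reminiscent of the zig-zag product [19].

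*Parameters.* Let $\mathcal H=\{2^i12^j : i,j\ge0\}$. By Kronecker products, every element of $\mathcal H$ is the order of a Hadamard matrix. Since $\ln12/\ln2$ is irrational, the ratio of consecutive elements of $\mathcal H$ tends to one. Fix $h_0<h_1$ in $\mathcal H$ and an integer $L\ge1$, and put

$$Z=\sqrt{h_1/h_0},\qquad q_j=h_0^jh_1^{L-j}=h_1^LZ^{-2j},\qquad \Gamma=\sum_{j=1}^LZ^{-2j},\qquad Q=\sum_{j=1}^Lq_j=h_1^L\Gamma.$$

Let $m$ be the least element of $\mathcal H$ with $m\ge2Q$. Put $b=\beta-\beta^2$, and let $\ell$ be the least element of $(h_0h_1)^L\mathcal H$ satisfying

$$b^2\ell\,Q\,\Gamma\ge1. \tag{4.5}$$

Then $K_j:=\ell/q_j$ belongs to $\mathcal H$ for $1\le j\le L$.

*Construction.* Divide $\{1,\dots,M\ell\}$ into $M$ consecutive segments of length $\ell$. For each pair of segments numbered $l$ and $l+j$, with $1\le j\le L$, cut both into $q_j$ intervals of length $K_j$. Form all $q_j^2$ pairs $(X,Y)$ of these intervals, with $X$ in the earlier segment and $Y$ in the later one. We call these pairs *tiles*.

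List the two intervals of every tile, counting repetitions separately. Each point belongs to at most $2Q\le m$ members of the list. By colouring greedily in the order of left endpoints, we can give each member a colour $\chi\in\{1,\dots,m\}$ so that intersecting members have different colours.

Let $f_1,\dots,f_m$ be an orthonormal basis of $R^m$ with entries $\pm m^{-1/2}$. For a tile $(X,Y)$ of side $K_j$, let $W_{X,Y}$ be a matrix of order $M\ell$ which vanishes outside $X\times Y$, and which is there an orthogonal matrix with entries $\pm K_j^{-1/2}$. Define

$$N=\sum_{(X,Y)}W_{X,Y}\otimes f_{\chi(X)}f_{\chi(Y)}^T,\qquad B=(I-bN)^T(I-bN).$$

The matrix $N$ is strictly upper triangular and consists of $M\times M$ blocks of order $m\ell$. For $1\le j\le L$, every entry of the block $(l,l+j)$ has modulus $1/(m\sqrt{K_j})$. All other blocks vanish.

*Norm.* By the choice of colours, the subspaces $R^X\otimes f_{\chi(X)}$ belonging to different members of the list are mutually orthogonal. Each summand of $N$ maps one of them isometrically onto another, and each of them is used by exactly one summand. Hence $\|N+N^T\|_2\le1$, and $N^TN$ is an orthogonal projector.

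The off-diagonal part of $B=I-b(N+N^T)+b^2N^TN$ therefore has norm at most $b+b^2<\beta$. All diagonal entries of $B$ are at least one, and the first equals one. Thus the matrix $\hat B$, scaled to unit diagonal, satisfies $\|I-\hat B\|_2\le b+b^2$ and $\mu(\hat B)\ge\mu(B)$.

*Growth.* For $B$ we have $U=I-bN$ and $\Lambda=I$. Let $\sigma_l$ be the sum of the $\mu_k$ over the $l$-th block. By (3.2),

$$\sigma_1=1,\qquad \sigma_l=b\sum_{j=1}^{\min\{L,\,l-1\}}\sqrt{\ell q_j}\;\sigma_{l-j}>0\quad(l\ge2).$$

By (4.5),

$$b\sum_{j=1}^L\sqrt{\ell q_j}\,Z^{-j}=b\sqrt{\ell Q\Gamma}\ge1.$$

Induction now gives $\sigma_l\ge CZ^l$, with $C=\min_{l\le L}\sigma_lZ^{-l}$. Since $\mu(B)\ge\sigma_M/(m\ell)$, (4.4) yields $r(\beta)\ge(\ln Z)/(m\ell)$.

*Limits.* Keep $h_0,h_1,L$ fixed and let $\beta\to0$. The left-hand side of (4.5) tends to one, and so does $b/\beta$. Hence

$$\liminf_{\beta\to0}\gamma(\beta)=\liminf_{\beta\to0}\frac{r(\beta)}{\beta^2}\ge\frac Qm\,\Gamma\ln Z .$$

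As $L\to\infty$, we have $Q/m\to\frac12$ and $\Gamma\to1/(Z^2-1)$. Finally, $Z$ can be taken arbitrarily close to one, and then $\ln Z/(2(Z^2-1))$ tends to $\frac14$. Together with (i), this proves (iii).

(iv) By (ii) and (iii), there are $0<\beta_0<\beta_1<1$ such that $\gamma\ge\frac18$ on $(0,\beta_0]\cup[\beta_1,1)$. The function $r$ is nondecreasing. On $[\beta_0,\beta_1]$ we therefore have $\gamma(\beta)\ge r(\beta_0)/|\ln(1-\beta_1^2)|>0$. ∎

**Corollary 4.4.** *Let $0<\theta<\frac12$. For every sufficiently small $\beta>0$ there are $c>0$ and, for all large $n$, a symmetric positive definite $A$ of order $n$ such that*

$$\rho(H)\le\beta,\qquad \delta(A)\le e^{-cn}(\det\hat A)^\theta .$$

*Thus the exponent of the determinant in* (4.1) *cannot be lowered, even at the cost of a factor polynomial in $n$ and in the condition number.*

*Proof.* For small $\beta$ we have $\gamma(\beta)>\theta/2$ by Theorem 4.3(iii). Combine this with (4.3). ∎

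We close with three remarks.

**Remark 4.1.** The divergence is caused by the feature that distinguishes the GAMI-method from its predecessors. If $E=I$, as in [5], then (2.2) converges for every symmetric positive definite $A$. If $t(p)=p$, as in [20], it converges for every such $A$ and all $0<\omega<2$ [11]. Since $(Hx)_j$ does not depend on $x_j$, our examples can also be written with $s^{(i)}_j(p)=t^{(i)}_j(p)$, which is the variant singled out as new in [4]. Hence the conclusion of [4, Remark 4.1], that it is immaterial whether $E=I$, does not carry over from maximum norm contractions to positive definite systems.

**Remark 4.2.** The delays in our examples are bounded, but they must be long when $\omega$ is close to one. Suppose that $A=\hat A$ and $p-t(p)\le d$ in (2.2), and let $h_p$ be the increment at time $p$. Then

$$\|x^{p+1}\|_A^2-\|x^p\|_A^2=-h_p^2+2\,\frac{1-\omega}{\omega}\,h_p\big(x_j^{t(p)}-x_j^{p+1}\big).$$

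The last factor has modulus at most $|h_{p-d}|+\dots+|h_p|$, with $h_q=0$ for $q<0$. Summation over $p$ shows that the iterates are bounded if $2(d+1)|1-\omega|\le\omega$. Our negative results therefore limit convergence theorems which, like that of [4], prescribe no bound on the delays.

**Remark 4.3.** We have not determined $\gamma(\beta)$ exactly for fixed $\beta$, nor the exact base between $1+\sqrt2\approx2.414$ and $\sqrt6\approx2.449$ for the beam matrix.
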